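# Differentially Private Synthetic Networks with Optimal Accuracy for All Epidemic Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contact networks are used to predict what an epidemic would do under many different seedings, vaccination plans and transmissibilities. We show that one differentially private network can answer all of these questions at once, and we determine its optimal accuracy up to logarithmic factors. Consider a symmetric network of $n$ communities in which one person changes the weights by at most $k$ in $\ell_1$ norm. We construct an $\epsilon$-differentially private network that reproduces the SIR final sizes and SIS endemic levels with average error $\tilde O((k/\epsilon)^{1/3})$, simultaneously in every scenario. The bound is only polylogarithmic in $n$, and it assumes nothing about the topology or the distance from the epidemic threshold. The exponent $1/3$ is optimal, even if only the overall attack rate is wanted. The construction takes exponential time. We also find the optimal rates for a single scenario and for adjacency in the Frobenius norm, and we prove that no comparable result holds for directed networks. The main tool is a dimension-free stability inequality for epidemics that remains valid at the threshold.

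## I. Introduction

Networked epidemic models are built from travel and contact records, which must be protected. Chen et al. [1] proposed adding bounded noise to the next generation matrix $W$ and publishing the basic reproduction number of the noisy matrix. They motivated this by the *level of penetration* of an epidemic, showing that some community ends with a susceptible fraction of at most $1/R_0$.

That bound does not say which community is affected, how many people are infected, or what an intervention would change. An analyst would prefer a private substitute for $W$ on which any such question can be studied. Hod et al. [3] make the accuracy of simulations on private synthetic networks their central question, and they study it experimentally for a contact-level model.

There are two obstacles to a guarantee. First, independent noise on the entries of a matrix has operator norm of order $\sqrt n$, so it overwhelms a large network. Second, the final size is not a Lipschitz function of $W$ near the epidemic threshold. This regime cannot be excluded, because interventions are designed to bring networks to the threshold.

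We overcome both obstacles. Our contributions are:

1. A stability theorem for epidemics on symmetric networks, with absolute constants (Theorem 1).
2. An $\epsilon$-differentially private network that is accurate in all scenarios at once (Theorem 3, our main result).
3. Simple mechanisms for two related settings (Theorems 4 and 5), and lower bounds that match all three rates (Theorem 6).

Up to logarithmic factors, the optimal errors for large $n$ are as follows.

| Network | Adjacency | Scenarios | Privacy of the upper bound | Optimal error |
|---|---|---|---|---|
| symmetric | $\ell_1$ | all | $\epsilon$ | $(k/\epsilon)^{1/3}$ |
| symmetric | $\ell_1$ | one | $(\epsilon,\delta)$ | $(k/\epsilon)^{1/2}$ |
| symmetric | Frobenius | one or all | $(\epsilon,\delta)$ | $\min\{1,(k\sqrt n/\epsilon)^{1/2}\}$ |
| directed | either | one or all | trivial | constant |

If each community has $N$ residents with boundedly many contacts, then $k$ is of order $1/N$. The first rate is then $(\epsilon N)^{-1/3}$, with only a polylogarithmic dependence on the number of communities.

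**Relation to prior work:** The papers [1], [2] privatize reproduction numbers rather than outcomes. Private synthetic graphs are well understood for cuts [6], [7], which are linear in the weights, whereas epidemic outcomes are nonlinear and singular at the threshold. Survival probabilities of branching processes are known to be continuous in the cut metric [8], and Theorem 1 gives explicit moduli of continuity for the corresponding equations. Its proof uses convexity in the squared variables and ratio test functions. These ideas come from the uniqueness theory of sublinear elliptic equations [9], [10].

Our mechanism combines the exponential mechanism [13] with private multiplicative weights [11], which Ullman [12] extended to convex minimization. Charging privacy only to the records that an update touches follows [14], [15]. Decomposing the domain into parts of geometrically decreasing mass appears in the relative-error algorithm of [16]. The new ingredients here are a variance bound for the epidemic energy and a sequence of hybrid networks that lets this accounting work for a nonlinear query. To obtain pure privacy we use the likelihood envelope of [17]. We bound its mass with a Poisson variant of the domination argument of Fitzsimons [18]. The lower bounds are reconstruction arguments in the style of [19].

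## II. Background and Problem Formulation

### A. Notation

Fix $n\ge2$ and $\bar w\ge1$, and put $M=n\bar w$. Let $\mathcal W$ be the set of symmetric $n\times n$ matrices with entries in $[0,\bar w]$. We write $\langle A,X\rangle=\sum_{i,j}A_{ij}X_{ij}$ and $\|A\|_1=\sum_{i,j}|A_{ij}|$. The operator norm is $\|A\|_{\rm op}$. Squares of vectors and matrices are taken **entrywise**. The letters $C,c$ denote positive absolute constants. We measure error by

$$\operatorname{err}(z,z')=\Big(\frac1n\sum_i|z_i-z_i'|^3\Big)^{1/3},$$

which dominates both the mean absolute error and the root mean square error.

### B. Networked Epidemic Models

We use the networked SIR and SIS models of [1], [5], with recovery matrix $\gamma I$ and transmission matrix $B=\gamma\operatorname{diag}(a)W$. The factor $a_i\in[0,1]$ scales transmission into community $i$. The SIR dynamics are

$$\dot s=-\operatorname{diag}(s)Bx,\qquad \dot x=\operatorname{diag}(s)Bx-\gamma x,\qquad \dot r=\gamma x .$$

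From now on $x_i$ and $s_i$ denote the initial infected and susceptible fractions, so that $1-x_i-s_i$ is the immune fraction. Let $z=r(\infty)-r(0)$ be the vector of fractions ever infected. Integrating the equation for $s$ gives

$$z_i=f_i\big((Wz)_i\big),\qquad f_i(u)=x_i+s_i\,\psi(a_iu), \tag{1}$$

with $\psi(u)=1-e^{-u}$. The equilibria of the SIS model, with non-immune fractions $s_i$, solve (1) with $x=0$ and $\psi(u)=u/(1+u)$.

**Definition 1.** A *scenario* $\theta$ consists of one of these two functions $\psi$ and vectors $x,s,a\in[0,1]^n$ with $x_i+s_i\le1$. The *outcome* $z(W,\theta)$ is the largest solution of (1) in $[0,1]^n$. The *attack rate* is the mean of its entries. ◊

The largest solution exists because (1) is monotone. For $W\in\mathcal W$, it is the only solution when every $x_i>0$. Otherwise it is the limit as the seeding of the unseeded communities tends to zero. Both facts follow from Appendices A and B. In the SIR model, the level of penetration of [1] is $s_i^*=x_i+s_i-z_i$.

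**Remark 1.** Unequal infectivities or SIR recovery rates replace $Wz$ in (1) by $W\operatorname{diag}(e)z$. If $e\in[e_0,1]^n$, then $(e_iz_i)_i$ is the outcome of the scenario with entries $(e_ix_i,e_is_i,a_i)$. Our bounds on $\operatorname{err}$ then hold after division by $e_0$.

### C. Differential Privacy

**Definition 2.** Matrices $W,W'\in\mathcal W$ are *adjacent* if $\|W-W'\|_1\le k$. A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if

$$\mathbb P[\mathcal M(W)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(W')\in S]+\delta$$

for all adjacent $W,W'$ and all measurable $S$. It is *$\epsilon$-differentially private* if this holds with $\delta=0$. ◊

This is the weight adjacency of Sealfon [4], and it covers a person who contributes a bounded total amount of contact. Chen et al. [1] use the Frobenius norm instead, which is a stronger requirement for the same $k$. We treat that version in Theorems 5 and 6(c).

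### D. Setup for Private Analysis

Only $n$, $\bar w$ and the privacy parameters are public. In particular, the edge set is private. We assume $0<k\le\epsilon\le1$, fix a failure probability $\beta\in(0,1/2)$, and put

$$L=\Big\lceil\log_2\frac{8n^2\bar w}{k\beta}\Big\rceil .$$

### E. Problem Statement

**Problem 1.** Bound the change in the outcome caused by a change in $W$, uniformly in the network and the scenario.

**Problem 2.** Privately release $\tilde W\in\mathcal W$ so that $\sup_\theta\operatorname{err}\big(z(\tilde W,\theta),z(W,\theta)\big)$ is small.

**Problem 3.** Determine the smallest error that any private mechanism can achieve.

### F. Probability Background

We use two standard results.

- Suppose a vector changes by at most $\Delta$ in $\ell_2$ between adjacent inputs. Adding independent Gaussian noise of standard deviation $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ to its entries is $(\epsilon,\delta)$-differentially private [20, Thm. A.1].
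- A symmetric matrix with independent $N(0,\sigma^2)$ entries on and above the diagonal has operator norm at most $C\sigma\sqrt n$ with probability at least $0.99$ [21, Cor. 4.4.8].

## III. Stability of the Level of Penetration

Fix a scenario. Call community $i$ *free* if $a_is_i>0$. For free $i$, let $g_i$ be the inverse of $f_i$. For every other $i$, the function $f_i$ is constant. All outcomes lie in the box $Z_\theta=\prod_i[f_i(0),f_i(M)]$. For $H\in\mathcal W$, define an energy on $Z_\theta$ and its gap by

$$F_H(z)=\sum_{i\text{ free}}\int_{x_i}^{z_i}g_i(t)\,dt-\tfrac12z^THz,\qquad G_H(z)=F_H(z)-\min_{Z_\theta}F_H .$$

**Lemma 1.** The energy $F_H$ is a convex function of $z^2$, and its minimizer is $y=z(H,\theta)$. For every $z\in Z_\theta$,

$$\|z-y\|_3^3\le30\,G_H(z), \tag{2}$$

$$\big\langle H,(zz^T-yy^T)^2\big\rangle\le270\,G_H(z). \tag{3}$$

*Proof:* See Appendix A. ∎

Inequality (2) turns a small energy gap into an accurate outcome. Inequality (3) is a variance bound. It says that a point with a small gap differs little from the minimizer on the edges that carry the weight of the network. The next result solves Problem 1.

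**Theorem 1.** Let $W,W'\in\mathcal W$, let $\theta$ be any scenario, and put $z=z(W,\theta)$ and $z'=z(W',\theta)$. Then

(a) $\|z-z'\|_3^3\le2025\sum_{i,j}\big(\sqrt{w_{ij}}-\sqrt{w'_{ij}}\big)^2$;

(b) $\operatorname{err}(z,z')\le\big(15\|W-W'\|_{\rm op}\big)^{1/2}$;

(c) $\|z^2-z'^2\|_{3/2}\le4\|W-W'\|_1$.

*Proof:* See Appendix B. ∎

No bound involves $R_0$, a spectral gap, a minimum weight or a minimum seeding. Part (a) suggests the exponent of our main theorem. If each community holds about $\epsilon/k$ resolvable units of weight, the natural squared Hellinger resolution is $k/\epsilon$ per community, and (a) takes its cube root. The private edges themselves cannot be learned to this resolution. Our mechanism therefore learns only the directions $zz^T-yy^T$ that affect an outcome.

## IV. Privacy Mechanisms for Epidemic Outcomes

### A. Learning the Network from Scenarios

Let $Q$ be the number of scenarios to be handled, and set

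$$\kappa=3240L,\qquad K=1+2\kappa^2L^2,\qquad A=LK+1,\qquad \lambda=\frac{2kL\sqrt A}{\epsilon},$$

$$U=2(nL+\log Q),\qquad \omega=2^{-L}\bar w,\qquad T=\lceil n^2\bar w/k\rceil .$$

Let $\pi_\theta$ be the distribution on $Z_\theta$ under which the squares $z_i^2$ are independent and uniform on their ranges.

The mechanism keeps a public matrix $\tilde W$ and a public *charge* $c_{ij}$ for each entry. Initially $\tilde w_{ij}=\omega$ and $c_{ij}=0$. The *level* of an entry is $\lfloor c_{ij}/K\rfloor$. For $0\le\ell\le L$, the *hybrid* $H_\ell\in\mathcal W$ agrees with $W$ on entries of level less than $\ell$ and with $\tilde W$ on all other entries. Thus $H_0=\tilde W$, and entries of level $L$ are never read from $W$ again.

**Mechanism 1.** A *round* on a scenario $\theta$ computes $y=z(\tilde W,\theta)$ and then runs the following tests for $\ell=1,\dots,L$ in order.

*Test $\ell$.* Draw an element of $\{\bot\}\cup Z_\theta$ with probability proportional to the following weights. The symbol $\bot$ has weight $1$, and $Z_\theta$ carries the measure

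$$\exp\Big(\frac{F_{H_\ell}(y)-F_{H_\ell}(z)}{\lambda}-3\ell U\Big)\,\pi_\theta(dz).$$

If the result is $\bot$, go to the next test. If it is a point $z$, put $X=zz^T-yy^T$, make the following *update*, and end the round.

1. For entries of level $\ell-1$, replace $\tilde w_{ij}$ by $\min\{\bar w,\ \tilde w_{ij}e^{X_{ij}/\kappa}\}$.
2. For entries of level less than $\ell$, add $X_{ij}^2$ to $c_{ij}$.
3. For entries whose level has just increased, reset $\tilde w_{ij}$ to $\omega$.

The round is *accepted* if all $L$ tests return $\bot$. There are two modes.

- In *online mode*, repeat rounds on each submitted scenario until one is accepted, and answer $y$.
- In *list mode*, run through a fixed list of $Q$ scenarios, restarting after each update. Release $\tilde W$ after a full pass with no update.

In either mode, stop if $T$ updates have been made. ◊

**Theorem 2.** Mechanism 1 is $(\epsilon,\beta)$-differentially private, even if the scenarios are chosen adaptively. With probability at least $1-\beta/2$, it makes fewer than $T$ updates and every accepted round satisfies

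$$\operatorname{err}\big(y,z(W,\theta)\big)\le CL^2\Big(\frac k\epsilon\Big)^{1/3}\Big(1+\frac{\log Q}{n}\Big)^{1/3}.$$

*Proof:* See Appendix C for accuracy and Appendix D for privacy. ∎

The number of updates can be a power of $1/k$, so ordinary composition would not give this rate. However, (3) shows that an update charges the edges in proportion to the progress that it makes. A typical unit of weight therefore accumulates only a polylogarithmic charge. The levels deal with the exceptional entries.

**Remark 2.** By Lemma 1, a test amounts to integrating and sampling a log-concave function of $z^2$ on a box. Both can be done to accuracy $\xi$ in time polynomial in $n$, $1/\xi$ and $\log(\bar w/k)$ [22]. The proof also allows $y$ to be any public point with $G_{\tilde W}(y)\le\lambda U$. Taking $\xi=\beta/(LTQ)$ changes the law of the run by $O(\beta)$ in total variation. In the real-number model, Theorem 2 therefore holds with $O(\beta)$ in place of $\beta$, in time polynomial in $n,Q,\bar w,1/k,1/\beta$.

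### B. One Network for All Scenarios

**Mechanism 2.** List all scenarios whose entries are multiples of $k/(3M^2\epsilon)$. Let $p_W(o)$ be the density of the sequence $o$ of test results when Mechanism 1 is run on this list with input $W$. Draw $o$ from the density proportional to

$$p_W^*(o)=\sup_{W'\in\mathcal W}\exp\Big(-\frac{\epsilon\|W-W'\|_1}{2k}\Big)\,p_{W'}(o), \tag{4}$$

and release the matrix $\tilde W$ determined by $o$. ◊

**Theorem 3.** Mechanism 2 is $\epsilon$-differentially private. For every $W\in\mathcal W$, with probability at least $1-\beta$,

$$\sup_\theta\ \operatorname{err}\big(z(\tilde W,\theta),z(W,\theta)\big)\le\alpha:=CL^2\Big(\frac k\epsilon\Big)^{1/3}.$$

*Proof:* See Appendix E. ∎

This solves Problem 2. It also applies to epidemic control, which [1] leaves for future work. Take any set of feasible scenarios and any cost function on them, both of which may be chosen after the release. A scenario that minimizes cost plus attack rate on $\tilde W$ is within $2\alpha$ of optimal on $W$.

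### C. Two Settings in Which Gaussian Noise Suffices

For a scenario fixed in advance, it is enough to perturb the squares of the outcome.

**Theorem 4.** Put $z=z(W,\theta)$ and $\sigma=4k\sqrt{2\log(1.25/\delta)}/\epsilon$. Add independent $N(0,\sigma^2)$ noise to each $z_i^2$, clip to $[0,1]$, and take the square root to obtain $\hat z_i$. This is $(\epsilon,\delta)$-differentially private. With probability at least $1-\beta$, **every** community satisfies

$$|\hat z_i-z_i|\le\min\{\sqrt\tau,\ \tau/z_i\},\qquad \tau=\sigma\sqrt{2\log(2n/\beta)} .$$

*Proof:* By Theorem 1(c) and $\|\cdot\|_2\le\|\cdot\|_{3/2}$, the vector $z^2$ has $\ell_2$-sensitivity at most $4k$. With probability at least $1-\beta$, all the noise variables have size at most $\tau$. On that event, $|\hat z_i-z_i|(\hat z_i+z_i)\le\tau$. ∎

Under the adjacency used in [1], input perturbation is the right approach.

**Theorem 5.** Define adjacency by $\|W-W'\|_F\le k$. Add symmetric Gaussian noise of standard deviation $\sigma=k\sqrt{2\log(1.25/\delta)}/\epsilon$ to $W$, and let $\tilde W$ be a nearest point of $\mathcal W$ in operator norm. This is $(\epsilon,\delta)$-differentially private. With probability at least $0.99$, the error is at most $C(\sigma\sqrt n)^{1/2}$ in every scenario.

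*Proof:* Privacy is that of the Gaussian mechanism applied to the upper triangle. Since $W\in\mathcal W$, the norm $\|\tilde W-W\|_{\rm op}$ is at most twice that of the noise. Apply Theorem 1(b). ∎

## V. Lower Bounds

The next result solves Problem 3. It applies to mechanisms with any form of output.

**Theorem 6.** Let $\delta\le\epsilon/50$. No $(\epsilon,\delta)$-differentially private mechanism achieves any of the following with probability at least $7/8$ on every input.

(a) For $n\ge11\epsilon/k$: error less than $c(k/\epsilon)^{1/3}$ in the attack rates of all SIR scenarios simultaneously.

(b) Error less than $c(k/\epsilon)^{1/2}$ in the outcome of one particular SIR scenario.

(c) Under Frobenius adjacency: error less than $c\min\{1,(k\sqrt n/\epsilon)^{1/2}\}$ in the outcome of one particular SIR scenario.

(d) For non-symmetric $W$ and $n\ge4+2\log_2\log_2(2/k)$, under either adjacency: error less than $1/8$ in the attack rate of one particular SIR scenario.

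*Proof:* See Appendix F. ∎

The networks in (a) have weights in $[0,1]$ and $R_0\le3$. They consist of hubs, each of which gathers about $\epsilon/k$ hidden contacts and passes their effect to about $\epsilon/k$ communities at the threshold. Part (d) shows that the symmetry assumed in [1] for simplicity is necessary for predicting outcomes uniformly over networks.

## VI. Conclusions

One private network can predict SIR final sizes and SIS endemic levels in every scenario of Definition 1. The optimal error is $(k/\epsilon)^{1/3}$ up to logarithmic factors, including at the epidemic threshold. The mechanism that attains it establishes a rate and is not a practical procedure: it takes exponential time, and its constants are large. The mechanisms of Theorems 4 and 5 are simple to run. We leave open whether the exponent $1/3$ can be attained for all scenarios in polynomial time, and what the optimal rates are for entire epidemic curves.

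## Appendix

### A. Proof of Lemma 1

*Step 1: a differential inequality.* For free $i$, put $h_i(t)=g_i(t)/t$, extended by continuity at $0$. We claim that

$$h_i'\ge\tfrac12\qquad\text{and}\qquad h_i'\ge\tfrac12h_i. \tag{5}$$

Drop the index $i$. The inverse of $\psi$ is $\sum_{m\ge1}v^m/m$ or $\sum_{m\ge1}v^m$. Since $a,s\le1$, it follows that

$$h(t)=\sum_{m\ge1}p_m\frac{(t-x)^m}{t},\qquad p_1\ge1,\qquad p_{m+1}\ge\frac{p_m}2 .$$

The derivative of $(t-x)^m/t$ is $(t-x)^{m-1}\big((m-1)t+x\big)/t^2$. The terms $m=1,2$ contribute at least $x/t^2+\frac12(1-x^2/t^2)\ge\frac12$ to $h'$. The terms $m\ge2$ contribute at least $\sum_{m\ge1}m\,p_{m+1}(t-x)^m/t\ge h/2$. This proves (5).

As a function of $u_i=z_i^2$, the $i$th integral in $F_H$ has the increasing derivative $h_i(\sqrt{u_i})/2$. Each function $-\sqrt{u_iu_j}$ is convex. Hence $F_H$ is convex in $z^2$.

*Step 2: minimizers.* Let $y$ be any minimizer. On its interval, $g_i$ increases from $0$ to $M$, and $(Hy)_i\in[0,M]$. The first-order conditions therefore give $g_i(y_i)=(Hy)_i$ for all free $i$, even at an endpoint. So $y$ solves (1) for $H$. With $d_i=h_i(y_i)$, this reads $(Hy)_i=d_iy_i$.

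We claim that every $v$ supported on free indices satisfies

$$v^THv\le\sum_id_iv_i^2. \tag{6}$$

We may assume $v\ge0$. Split the free indices into $P=\{y_i>0\}$ and $N=\{y_i=0\}$. For $i\in N$ we have $(Hy)_i=0$, so $H$ has no nonzero entries between $N$ and $P$. We can therefore treat the two sets separately.

For $v$ supported on $P$, sum the inequality $2v_iv_j\le v_i^2y_j/y_i+v_j^2y_i/y_j$ with weights $H_{ij}$. For $v$ supported on $N$, minimality gives, as $t\downarrow0$,

$$0\le F_H(y+tv)-F_H(y)=\frac{t^2}2\Big(\sum_id_iv_i^2-v^THv\Big)+o(t^2).$$

This proves (6).

*Step 3: the inequalities.* Put $\Delta=z-y$, which is supported on free indices. Expanding the energy and using $(Hy)_i=d_iy_i$ gives

$$G_H(z)=\sum_i\int_{y_i}^{z_i}t\,\big(h_i(t)-d_i\big)\,dt+\frac12\Big(\sum_id_i\Delta_i^2-\Delta^TH\Delta\Big).$$

The last term is nonnegative by (6). By (5), $(1+h_i)'\ge(1+h_i)/4$. Since $1-e^{-u/4}\ge u/5$ on $[0,1]$, we obtain

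$$|h_i(t)-d_i|\ge(1+d_i)\,|t-y_i|/5,$$

and $h_i(t)-d_i$ has the sign of $t-y_i$. Also $\int_{y_i}^{z_i}t(t-y_i)\,dt=\Delta_i^2(2z_i+y_i)/6$. Therefore

$$30\,G_H(z)\ge\sum_i(1+d_i)\,\Delta_i^2\,(y_i+z_i). \tag{7}$$

Since $|\Delta_i|\le y_i+z_i$, this proves (2).

For (3), write $z_iz_j-y_iy_j=\Delta_iy_j+\Delta_jy_i+\Delta_i\Delta_j$. From $y_j\le1$, and from (6) applied to $\Delta^2$, we have

$$\sum_{i,j}H_{ij}\Delta_i^2y_j^2\le\sum_id_iy_i\Delta_i^2,\qquad \sum_{i,j}H_{ij}\Delta_i^2\Delta_j^2\le\sum_id_i\Delta_i^4 .$$

Both right sides are at most $\sum_id_i\Delta_i^2(y_i+z_i)$, which is at most $30G_H(z)$ by (7). The inequality $(p+q+r)^2\le3(p^2+q^2+r^2)$ now gives (3).

*Step 4: identifying the minimizer.* Let $z^*$ be the largest solution of (1), or any solution with all entries positive. Its support contains that of $y$. Consider the face of $Z_\theta$ on which the coordinates outside this support vanish. On this face, $z^*$ is a critical point of $F_H$ as a convex function of $z^2$. The face contains $y$, so $G_H(z^*)=0$. By (2), $z^*=y$. ∎

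### B. Proof of Theorem 1

We first record continuity in the scenario.

**Lemma 2.** Let $\theta,\hat\theta$ have functions $f_i,\hat f_i$ with $|f_i-\hat f_i|\le\nu\le1$ on $[0,M]$. Then, for every $H\in\mathcal W$,

$$\operatorname{err}\big(z(H,\theta),z(H,\hat\theta)\big)\le7(M\nu)^{1/3}.$$

*Proof:* Every point of $Z_\theta$ has the form $f(u)=(f_i(u_i))_i$ with $u\in[0,M]^n$, and

$$F_H(f(u))=\sum_i\Big(u_if_i(u_i)-\int_0^{u_i}f_i\Big)-\tfrac12f(u)^THf(u).$$

Replacing $f$ by $\hat f$ changes the right side by at most $3nM\nu$. Choose $u$ with $\hat f(u)=z(H,\hat\theta)$. Then $f(u)$ has gap at most $6nM\nu$ in scenario $\theta$. By (2), the error is at most $(180M\nu)^{1/3}+\nu\le7(M\nu)^{1/3}$. ∎

*Parts (a) and (b).* Put $X=zz^T-z'z'^T$ and

$$S=G_W(z')+G_{W'}(z)=\tfrac12\langle W-W',X\rangle .$$

Lemma 1 gives $\|z-z'\|_3^3\le15S$ and $\langle W+W',X^2\rangle\le270S$.

Let $E$ be the sum on the right side of (a). We have $|w-w'|\le|\sqrt w-\sqrt{w'}|\sqrt{2(w+w')}$, so Cauchy–Schwarz gives $S\le\frac12\sqrt{540ES}$. Hence $S\le135E$, which proves (a).

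Next,

$$S=\tfrac12(z-z')^T(W-W')(z+z')\le n\|W-W'\|_{\rm op}\operatorname{err}(z,z').$$

Combining this with $n\operatorname{err}(z,z')^3\le15S$ proves (b).

*Part (c).* Replace $(x,s)$ by $((1-t)x+t\mathbf 1,(1-t)s)$ and let $t\downarrow0$. By Lemma 2, we may thus assume that all $x_i>0$, so that $z$ and $z'$ are positive. Put

$$\tau_i=z_i'/z_i,\qquad \phi_i=\sqrt{(\tau_i^2-1)_+},\qquad v=(z'^2-z^2)_+,\qquad e=(W'-W)_+\mathbf 1 .$$

Since $W$ is symmetric and $\phi_i$ is a nondecreasing function of $\tau_i$,

$$\sum_i\phi_i\big[z_i(Wz')_i-z_i'(Wz)_i\big]=-\tfrac12\sum_{i,j}w_{ij}z_iz_j(\phi_i-\phi_j)(\tau_i-\tau_j)\le0 .$$

If $\phi_i>0$, then $i$ is free, $(Wz)_i=h_i(z_i)z_i$, and $(Wz')_i\ge h_i(z_i')z_i'-e_i$. For such $i$, (5) gives

$$z_i'\big(h_i(z_i')-h_i(z_i)\big)\ge z_i'(z_i'-z_i)/2\ge v_i/4 .$$

Since $\phi_iz_i=\sqrt{v_i}$, we obtain $\sum_iv_i^{3/2}\le4\sum_i\sqrt{v_i}\,e_i$. By Hölder's inequality,

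$$\|v\|_{3/2}\le4\|e\|_{3/2}\le4\|(W'-W)_+\|_1 .$$

Exchange $W$ and $W'$ and add the two bounds. ∎

### C. Proof of Theorem 2: Accuracy

Write $G_\ell$ for $G_{H_\ell}$. In either mode there are at most $LTQ$ tests.

*Step 1: every test behaves well.* On $Z_\theta$ we have $G_\ell\le2nM$. In the coordinates $z^2$, shrink the box toward the minimizer by the factor $k/(2M)$. The shrunken box has $\pi_\theta$-measure at least $(k/2M)^n$. By convexity, $G_\ell\le nk\le n\lambda$ on it. Therefore

$$\int e^{-G_\ell/\lambda}\,d\pi_\theta\ge e^{-n}(k/2M)^n\ge e^{-nL}\ge e^{-U/2}. \tag{8}$$

Call test $\ell$ *good* if its result satisfies the relevant condition:

$$\text{result }\bot:\qquad G_\ell(y)\le(3\ell+1)\lambda U; \tag{9}$$

$$\text{result }z:\qquad G_\ell(y)-G_\ell(z)\ge(3\ell-1)\lambda U\quad\text{and}\quad G_\ell(z)\le\lambda U. \tag{10}$$

Conditionally on the past, each of the three inequalities causes a failure with probability at most $e^{-U/2}$:

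- If $G_\ell(y)>(3\ell+1)\lambda U$, then (8) shows that $Z_\theta$ has total weight at least $e^{U/2}$, while $\bot$ has weight $1$.
- The points that violate the first inequality in (10) have total weight at most $e^{-U}$.
- By (8), the points that violate the second carry at most a fraction $e^{-U/2}$ of the weight of $Z_\theta$.

Since $T\le\beta2^L/4$ and $n\ge2$, we have $3LTQe^{-U/2}\le\frac34\beta L2^Le^{-2L}\le\beta/2$. Assume from now on that all tests are good.

*Step 2: progress pays for variance.* Suppose that test $\ell$ returns $z$. Then $G_{\ell-1}(y)\le(3\ell-2)\lambda U$. For $\ell>1$ this is (9) for the preceding test, and for $\ell=1$ it holds because $G_0(y)=0$. By (10),

$$D:=\tfrac12\langle H_\ell-H_{\ell-1},X\rangle=G_\ell(y)-G_\ell(z)+G_{\ell-1}(z)-G_{\ell-1}(y)\ge\lambda U. \tag{11}$$

The sum of the four gaps in (11) equals $D+2G_\ell(z)+2G_{\ell-1}(y)$, which is at most $6LD$. For each $H\in\mathcal W$, applying (3) to both $y$ and $z$ gives $\langle H,X^2\rangle\le540\big(G_H(y)+G_H(z)\big)$. Hence

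$$\langle H_{\ell-1}+H_\ell,X^2\rangle\le3240LD=\kappa D. \tag{12}$$

Put $\operatorname{kl}(w,\tilde w)=w\log(w/\tilde w)-w+\tilde w\ge0$. On entries of level $\ell-1$ we have $H_\ell=W$ and $H_{\ell-1}=\tilde W$. The two hybrids agree on all other entries. Clipping at $\bar w$ cannot increase $\operatorname{kl}$, and $e^u\le1+u+u^2$ for $|u|\le1$. So step 1 of the update decreases the sum of $\operatorname{kl}(w_{ij},\tilde w_{ij})$ over level $\ell-1$ by at least

$$\sum_{\text{level }\ell-1}\Big[\frac{(w_{ij}-\tilde w_{ij})X_{ij}}{\kappa}-\frac{\tilde w_{ij}X_{ij}^2}{\kappa^2}\Big]\ge\frac{2D}\kappa-\frac D\kappa=\frac D\kappa .$$

We call $D/\kappa$ the *progress* of the update.

*Step 3: little weight reaches level $L$.* Let $m_j$ be the total $W$-weight of the entries that ever reach level $j$. A charge increases by at most $1$ at a time, so no level is skipped and $m_j$ is nonincreasing. Let $P_j$ be the total progress of the updates made by test $j+1$.

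An entry of weight $w$ begins its stay at each level with $\operatorname{kl}(w,\omega)\le Lw+\omega$. During its stay at level $j$, only updates made by test $j+1$ change its value in $\tilde W$. Since $\operatorname{kl}\ge0$,

$$P_j\le Lm_j+n^2\omega. \tag{13}$$

The total progress is thus at most $2L^2n^2\bar w$. By (11), each update makes progress at least $\lambda U/\kappa\ge2L^2kU$. There are therefore fewer than $T$ updates.

An entry that reaches level $j+1$ gains charge at least $K-1$ while at level $j$. These charges come from tests $\ell>j$. In one update, the $W$-weighted sum of the new charges is at most $\langle H_\ell,X^2\rangle$. By (12), this is at most $\kappa^2$ times the progress. Using (13),

$$(K-1)\,m_{j+1}\le\kappa^2\sum_{i\ge j}P_i\le\kappa^2L\,(Lm_j+n^2\omega).$$

Since $K-1=2\kappa^2L^2$, we get $m_{j+1}\le(m_j+n^2\omega)/2$. Hence $m_L\le2^{-L}n^2\bar w+n^2\omega=2n^2\omega$.

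*Step 4: accepted rounds.* The matrices $H_L$ and $W$ differ only on entries of level $L$, where $\tilde w_{ij}=\omega$. Thus $\|H_L-W\|_1\le3n^2\omega\le k$ at all times. In an accepted round, (9) gives

$$G_W(y)\le G_L(y)+\|H_L-W\|_1\le(3L+2)\lambda U .$$

Finally, $\lambda\le CL^{7/2}k/\epsilon$. By (2),

$$\operatorname{err}\big(y,z(W,\theta)\big)^3\le CL^{11/2}\,\frac k\epsilon\,\Big(1+\frac{\log Q}n\Big).\qquad∎$$

### D. Proof of Theorem 2: Privacy

Fix the analyst's randomness. Let $o=(o_t)$ be the sequence of test results, padded to a fixed length by deterministic steps. The scenarios, charges, levels and matrices $\tilde W$ are all functions of $o$. With respect to a reference measure that does not depend on $W$,

$$p_W(o)=\prod_t\frac{e^{\phi_t^W(o_t)}}{\mathcal Z_t^W},\qquad \phi_t^{W'}-\phi_t^W=\frac{\langle W'-W,Y_t\rangle}{2\lambda}.$$

Here $\mathcal Z_t^W$ is the normalizing constant and $Y_t(\bot)=0$. The matrix $Y_t(z)$ is $zz^T-yy^T$ restricted to the entries that step $t$ reads from $W$, so its entries lie in $[-1,1]$. An entry is read only while its charge is below $LK$. Hence **every** sequence $o$ satisfies

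$$\sum_tY_t(o_t)_{ij}^2\le A\qquad\text{for all }i,j. \tag{14}$$

**Lemma 3.** For every $W\in\mathcal W$, the function $p_W^*$ in (4) satisfies $p_W^*\ge p_W$ and $\int p_W^*\le e^{\beta/2}$.

*Proof:* The first claim is immediate. The supremum is measurable because $p_{W'}(o)$ is continuous in $W'$.

Put $\eta=\lambda/\sqrt A=2kL/\epsilon$. For each of the $2n^2$ indices $\iota=(i,j,\pm)$, define

$$v_{t,\iota}=\pm\frac{\eta\,(Y_t)_{ij}}{2\lambda}\in[-\tfrac12,\tfrac12].$$

By (14), $\sum_tv_{t,\iota}(o_t)^2\le1/4$ for every $o$.

For a vector $N=(N_\iota)$ of nonnegative integers, let $q_N$ be the density of the process whose step $t$ uses the weights

$$e^{\phi_t^W}\prod_\iota(1+v_{t,\iota})^{N_\iota}.$$

Let $\bar q$ be the average of $q_N$ over independent Poisson variables $N_\iota$ with mean $\mu_0=\beta/(4n^2)$. This is a probability density that depends on $W$ but not on $W'$.

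Now fix $W'$ and $o$. Put $\mu_\iota=\big(\pm(w'_{ij}-w_{ij})\big)_+/\eta$ and $|\mu|=\sum_\iota\mu_\iota=\|W'-W\|_1/\eta$. Then

$$\phi_t^{W'}=\phi_t^W+\sum_\iota\mu_\iota v_{t,\iota}.$$

Let $\mathbb E$ denote expectation over independent Poisson variables $N_\iota$ with means $\mu_\iota$. We have

$$\mathbb E\prod_\iota(1+v_{t,\iota})^{N_\iota}=\exp\Big(\sum_\iota\mu_\iota v_{t,\iota}\Big).$$

So the normalizing constant of step $t$ of $q_N$ has expectation $\mathcal Z_t^{W'}$. By Jensen's inequality, its expected logarithm is at most $\log\mathcal Z_t^{W'}$. Together with $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$, this gives

$$\mathbb E\log q_N(o)\ge\log p_{W'}(o)-\sum_\iota\mu_\iota\sum_tv_{t,\iota}(o_t)^2\ge\log p_{W'}(o)-\frac{|\mu|}4 .$$

Changing measure between the two Poisson laws and applying Jensen's inequality again,

$$\log\bar q(o)\ge\mathbb E\log q_N(o)-\sum_\iota\Big(\mu_\iota\log\frac{\mu_\iota}{\mu_0}-\mu_\iota+\mu_0\Big).$$

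Since $\mu_\iota/\mu_0\le4n^2\bar w/(k\beta)\le2^L$, the last sum is at most $(L-1)|\mu|+\beta/2$. Therefore

$$p_{W'}(o)\le\bar q(o)\,e^{\beta/2+L|\mu|}=\bar q(o)\,e^{\beta/2}\exp\Big(\frac{\epsilon\|W'-W\|_1}{2k}\Big).$$

Thus $p_W^*\le e^{\beta/2}\bar q$, and the lemma follows. ∎

If $W'$ is adjacent to $W$, then $p_{W'}\le e^{\epsilon/2}p_W^*$. By Lemma 3, every event $S$ satisfies

$$\int_Sp_{W'}\le e^{\epsilon/2}\Big(\int_Sp_W+e^{\beta/2}-1\Big)\le e^\epsilon\int_Sp_W+\beta.\qquad∎$$

### E. Proof of Theorem 3

For adjacent $W,W'$, the triangle inequality shows that $p_W^*$ and $p_{W'}^*$ agree pointwise up to a factor $e^{\epsilon/2}$. The same holds for their integrals, which are finite by Lemma 3. Mechanism 2 is therefore $\epsilon$-differentially private.

By Lemma 3, its density is at least $e^{-\beta/2}p_W$. The event in Theorem 2 thus has probability at least $e^{-\beta/2}(1-\beta/2)\ge1-\beta$. The list has

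$$Q\le2\,(1+3M^2\epsilon/k)^{3n}$$

members, so $\log Q\le CnL$. On this event, the final pass is completed without an update. The last display of Appendix C then bounds the error on every listed scenario by $C(L^{11/2}\,k/\epsilon)^{1/3}(1+CL)^{1/3}$. That display used $U\le CnL(1+\log Q/n)$. For this list we have the sharper bound $U\le CnL$, and Step 4 gives directly

$$\operatorname{err}^3\le30(3L+2)\lambda U/n\le CL^{11/2}\,k/\epsilon .$$

The error on the list is therefore at most $CL^2(k/\epsilon)^{1/3}$.

Given an arbitrary scenario, round its entries down to obtain a listed one. Since $\psi$ is $1$-Lipschitz and bounded by $1$, each $f_i$ changes on $[0,M]$ by at most

$$(2+M)\cdot\frac{k}{3M^2\epsilon}\le\frac k{M\epsilon}.$$

Applying Lemma 2 to $W$ and to $\tilde W$ adds at most $14(k/\epsilon)^{1/3}$ to the error. ∎

### F. Proof of Theorem 6

Put $k_\epsilon=k\lfloor1/\epsilon\rfloor$, so that $k/(2\epsilon)\le k_\epsilon\le1$.

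**Lemma 4.** Let networks $W_b$ be indexed by $b\in\{0,1\}^N$. Suppose that flipping one bit changes $W_b$ by at most $k_\epsilon$ in the adjacency norm. Suppose also that the quantities to be estimated are at distance at least $2\alpha'$ whenever $b$ and $b'$ differ in at least $N/8$ bits. Then no $(\epsilon,\delta)$-differentially private mechanism with $\delta\le\epsilon/50$ has error less than $\alpha'$ with probability at least $7/8$ on every $W_b$.

*Proof:* Suppose that such a mechanism exists, and let $b$ be uniform. Decode the output to any $\hat b$ whose quantities are at distance less than $\alpha'$ from it, or arbitrarily if there is none. When the mechanism succeeds, fewer than $N/8$ bits are wrong. The expected number of wrong bits is therefore at most $N/4$.

A bit flip can be split into $\lfloor1/\epsilon\rfloor$ adjacent steps. By group privacy, the two output laws are $(1,e\delta/\epsilon)$-indistinguishable. Each bit is therefore wrong with probability at least $(1-e/50)/(1+e)>1/4$. This is a contradiction. ∎

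We use SIR scenarios with three special types of community.

- A *source* has $(x_i,s_i,a_i)=(1,0,0)$, so its outcome is $1$.
- A *removed* community has $(x_i,s_i,a_i)=(0,0,0)$, so its outcome is $0$.
- A *critical* community has $(x_i,s_i,a_i)=(0,1,1)$ and $w_{ii}=1$.

Unused communities are removed, and unspecified weights are zero. If a critical community receives pressure $p=\sum_{j\ne i}w_{ij}z_j$, its outcome solves $-\log(1-z_i)-z_i=p$. The left side is at least $z_i^2/2$, and it is at most $z_i^2$ when $z_i\le1/2$. Hence

$$\min\{\tfrac12,\sqrt p\}\le z_i\le\sqrt{2p}. \tag{15}$$

*Part (a).* Put $m=\lceil2/k_\epsilon\rceil\le5\epsilon/k$ and $w=(128m)^{-2/3}$. Form $\lfloor n/(2m+1)\rfloor\ge1$ disjoint groups, each containing:

- one hub, with parameters $(0,1,1)$ and no loop;
- $m$ critical leaves, each joined to the hub with weight $w$;
- $m$ terminals, where terminal $j$ is joined to the hub with weight $b_j/m$.

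There are $N\ge n/6$ terminals and equally many leaves. A bit flip has $\ell_1$ norm $2/m\le k_\epsilon$. The spectral radius is at most $1+w\sqrt m+1/\sqrt m\le3$.

Let $b,b'$ differ in at least $N/8$ bits. Exchanging them if necessary, the set $J=\{j:b_j=1,\ b_j'=0\}$ has at least $N/16$ elements. Make the terminals in $J$ sources, and remove the other terminals. In a given group, let $t\in[0,1]$ be the fraction of terminals that lie in $J$. The average of $t$ over the groups is at least $1/16$. By symmetry, the leaves of a group have a common outcome $\zeta$. Let $u$ be the outcome of the hub.

Under $b'$, the hub receives no pressure from terminals, so $u\le mw\zeta$. By (15), $\zeta^2\le2wu$. Hence

$$\zeta\le2mw^2=\sqrt w/64 .$$

Under $b$, the hub receives pressure $t$ from terminals, so $u\ge1-e^{-t}\ge t/2$. By (15),

$$\zeta\ge\min\{\tfrac12,\sqrt{wt/2}\}\ge t\sqrt w/2 .$$

The average outcome of the leaves is thus larger under $b$ by at least $\sqrt w/32-\sqrt w/64=\sqrt w/64$. By monotonicity, no hub has a smaller outcome under $b$, and the terminals have the same outcomes in both cases. The attack rates therefore differ by at least $\sqrt w/384\ge c(k/\epsilon)^{1/3}$. Apply Lemma 4, with the distance taken to be the supremum over scenarios.

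*Part (b).* Take $N=\lfloor n/2\rfloor$ pairs, each consisting of a source and a critical community joined with weight $b_ik_\epsilon/2$. By (15), the critical community has outcome $0$ if $b_i=0$, and outcome at least $\sqrt{k_\epsilon}/2$ if $b_i=1$. A difference in $N/8$ bits gives outcomes at distance at least $c\sqrt{k/\epsilon}$. Apply Lemma 4.

*Part (c).* Take $N=\lfloor n/2\rfloor$ sources and $N$ critical communities. Put $p=\min\{1,k_\epsilon\sqrt{N/2}\}$, and join critical community $i$ to every source with weight $b_ip/N$. A bit flip has Frobenius norm $p\sqrt{2/N}\le k_\epsilon$. By (15), it changes the outcome of community $i$ from $0$ to at least $\sqrt p/2$. Apply Lemma 4 as in part (b).

*Part (d).* Let community $1$ be a source and let all others be critical. Put $w_{21}=bk$ for a single bit $b$, and put $w_{i+1,i}=1$ for $i\ge2$. If $b=0$, then $z_i=0$ for all $i\ge2$. If $b=1$, induction with (15) gives

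$$z_i\ge\min\big\{\tfrac12,\ k^{2^{-(i-1)}}\big\}\qquad(i\ge2).$$

The right side equals $1/2$ once $i-1\ge\log_2\log_2(2/k)$, which holds for at least $n/2$ of the critical communities. The two attack rates therefore differ by at least $1/4$. Apply Lemma 4 with $N=1$. ∎
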